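\documentclass[reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dgm}{\mathrm{Dgm}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\mult}{\mathrm{mult}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\lvert\log\sigma\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Ghost bars in Christoffel-Darboux persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Christoffel-Darboux persistence module of Roos Hoefgeest and Slot describes a data set through the sublevel sets of its Christoffel polynomial. We ask whether $k$ tight clusters produce exactly $k$ long bars. To answer this, we determine the small-noise limit of the barcode for data near an arbitrary compact set $S\subseteq\R^n$, uniformly in the degree of the kernel. The limit is the persistent homology of the real base loci of the polynomials that vanish to prescribed order on $S$. It may contain \emph{ghost bars}, which correspond to no feature of $S$ and survive as the degree and the sample size grow. For generic clusters in the plane, ghost bars can occur if and only if $k\in\{3,5,6,7,8\}$, and we compute their endpoints. For $k\geq 9$, the limit has one infinite bar and $k-1$ bars $[0,1/\sqrt k)$; this statement is equivalent to Nagata's conjecture, which was proved in 2026. In $\R^n$, generic clusters have at least $\binom{k-1}{2}$ ghost loops when $3\leq k<2^n$, and no ghost bars when $k=2^n$ or $k$ is sufficiently large.
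\end{abstract}

\maketitle

\section{Introduction}

Persistent homology summarizes a data set by a barcode, in which long bars are read as features and short bars as noise. For the \v{C}ech filtration, this reading is supported by the stability theorem: if the data are close to a set $S$ in Hausdorff distance, then their barcode is close to that of the distance function to $S$.

Roos Hoefgeest and Slot~\cite{RS} proposed to replace the distance function by the logarithm of the \emph{Christoffel polynomial} $P^\mu_d$ of the data distribution $\mu$. This gives the module
\[
\mathbb{CD}(\mu,d):=\mathrm{PH}_*\big([-1,1]^n,\ \log P_d^\mu\big).
\]
They show that it is locally stable in the Wasserstein distance, with a constant that blows up as the data approach an algebraic hypersurface of degree $d$. Noisy circles, noisy polyhedra and tight clusters all approach such hypersurfaces as the noise decreases, and without noise the module is undefined. Stability therefore does not tell us what the barcode of such data looks like. In the first experiment of~\cite{RS}, five clusters on a line give five bars. This suggests a basic question:
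\begin{center}
\emph{Do $k$ tight clusters in $\R^n$ produce exactly $k$ long bars once $d$ is large?}
\end{center}
The answer depends on $k$. Take five small discs centered on a short arc of an ellipse. Their \v{C}ech filtration has no loops at any scale. We will see that the Christoffel-Darboux filtration reconstructs the whole ellipse, and reports it as a bar in $H_1$. For every large $d$, this bar is about a quarter as long as the bars of the clusters. For four generic clusters, or nine or more, nothing of this kind happens.

Earlier work on Christoffel polynomials in data analysis shows that one well-chosen sublevel set approximates the support~\cite{LPP,VBP}. These results do not describe the higher sublevel sets, which determine the long bars. Pauwels, Putinar and Lasserre~\cite{PPL} treat data lying exactly on a variety, whose equations they recover from the kernel of the moment matrix. In one variable, clustered nodes are known to split the spectrum of a Vandermonde matrix according to powers of the cluster size~\cite{BDGY}. Closest to our work on the analytic side is that of Nivoche~\cite{Niv}. She relates pluricomplex Green functions with colliding poles to Waldschmidt's singular degree~\cite{Wal}, and obtains reformulations of Nagata's conjecture in pluripotential theory. Her results concern growth rates of functions on $\CC^n$. A barcode also depends on the thin sets where the growth is slower, and on the topology of their real neighborhoods. To our knowledge, no limit theorem for Christoffel-Darboux barcodes has appeared in the literature.

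\subsection{Contributions and outline}
Let $\mu$ be a probability measure with compact support $S$, and let $\mu_\sigma$ be obtained from it by adding noise of size $\sigma$. We associate to $S$ the function
\[
h(x):=\sup\Big\{\frac{\text{order of vanishing of $p$ on $S$}}{\deg p}\ :\ p\text{ a nonconstant polynomial},\ p(x)\neq 0\Big\}.
\]

\subsection*{A limit theorem}
In Section~\ref{SEC:limit} we show that the barcode of $\mathbb{CD}(\mu_\sigma,d)$, divided by $2d\ls$, converges to the barcode of $h$ as $\sigma\to0$ and $d\to\infty$. No relation between $\sigma$ and $d$ is needed, and no regularity of $\mu$ or $S$. We also identify the limit for each fixed $d$. This is Theorem~\ref{THM:main}, our main technical result.

\subsection*{Classification of ghost bars}
For finite $S$, we call a bar of the limit a \emph{ghost} if it is born at a positive time. In Section~\ref{SEC:ghosts} we show that $k$ generic clusters in the plane can have ghosts exactly when $k\in\{3,5,6,7,8\}$ (Theorem~\ref{THM:plane}). In $\R^n$, with fewer than $2^n$ generic clusters, every cycle of the complete graph on the clusters appears as a ghost. For large $k$ there are no ghosts (Theorem~\ref{THM:higher}).

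\subsection*{Exact examples}
In Section~\ref{SEC:examples} we compute the limit in every degree for five clusters and for the cube skeleton studied numerically in~\cite{RS}. We also show that for special configurations, ghost bars can be arbitrarily longer than the bars of the clusters.

\section{Background}

\subsection*{Notations and conventions}
We write $Q=[-1,1]^n$, and $\R[x]_d$ for the real polynomials of degree at most $d\geq1$ in $n$ variables. The closed polydisc in $\CC^n$ with center $y$ and radius $\rho$ is $\Delta(y,\rho)$. Logarithms are natural, and $\|\cdot\|_\infty$ is the supremum norm on $Q$. For $p\neq0$, we let $\ord_S(p)$ be the largest $m$ such that all partial derivatives of $p$ of order less than $m$ vanish on $S$. Constants $C$ may depend on $n$ and on the measures $\mu,\nu$ below. Constants $C_d$ may also depend on $d$. Neither depends on $\sigma$, and both may change from line to line.

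\subsection{Persistent homology}
Homology is taken over a fixed field. Let $f:Q\to\R$ be a function, not necessarily continuous, whose sublevel sets $\{f\leq t\}$ are semialgebraic. Their homology is finite-dimensional, so the module $\mathrm{PH}_*(Q,f)$ has a barcode~\cite{CB}, which we denote by $\Dgm(f)$. The bottleneck distance $d_B$ is computed in each homological degree, and then maximized over the degrees.

\begin{theorem}[see~\cite{CSGO}]\label{THM:stab}
The barcodes of two $\delta$-interleaved, pointwise finite-dimensional modules are at bottleneck distance at most $\delta$. In particular, $d_B(\Dgm(f),\Dgm(g))\leq\|f-g\|_\infty$ for functions $f,g$ as above.
\end{theorem}

\subsection{The Christoffel polynomial}
If a measure $\omega$ induces a norm on $\R[x]_d$, its Christoffel polynomial satisfies (see~\cite{LPP})
\begin{equation}\label{EQ:var}
P_d^\omega(x)=\max\Big\{p(x)^2\ :\ p\in\R[x]_d,\ \int p^2\,d\omega=1\Big\}.
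\end{equation}
We use the following model of noisy data.

\begin{assumption}\label{ASSU:noise}
The probability measure $\mu$ has compact support $S\subseteq(-1,1)^n$. The probability measure $\nu$ is supported in $Q$, and dominates a positive multiple of Lebesgue measure on some cube. For $0<\sigma<1$, the measure $\mu_\sigma$ is the law of $Y+\sigma U$, where $Y\sim\mu$ and $U\sim\nu$ are independent.
\end{assumption}

We write $\|p\|_\sigma$ for the norm in $L^2(\mu_\sigma)$. The Legendre polynomial of degree $j$ is bounded by $(1+2|\zeta|)^j$ at $\zeta\in\CC$. Expanding in products of Legendre polynomials on the cube of Assumption~\ref{ASSU:noise} therefore gives
\begin{equation}\label{EQ:growth}
|p(z)|\leq C^d(1+|z|)^d\,\|p\|_{L^2(\nu)}\qquad(p\in\R[x]_d,\ z\in\CC^n).
\end{equation}

\subsection{Seshadri constants}
We refer to~\cite{Laz} for the notions in this section. Let $n\geq2$, and let $X_A$ be the blow-up of $\PP^n_\CC$ at a set $A=\{a_1,\dots,a_k\}$. Let $H$ be the hyperplane class, let $E=E_1+\dots+E_k$ be the exceptional divisor, and put $L_t:=H-tE$. The \emph{Seshadri constant} of $A$ is
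\[
\eps(A):=\max\{t: L_t\text{ is nef}\}=\inf_{\gamma}\frac{\deg \gamma}{\sum_i\mult_{a_i}\gamma},
\]
where $\gamma$ runs over the irreducible curves meeting $A$. The class $L_t$ is ample for $0<t<\eps(A)$. Since $L_t^n=1-kt^n$, we have $\eps(A)\leq k^{-1/n}$.

We call $A\subseteq\CC^n$ \emph{generic} if its $nk$ coordinates are algebraically independent over $\mathbb{Q}$. Almost every real configuration is generic. Any two ordered generic configurations differ by a field automorphism of $\CC$. They thus have the same Seshadri constant $\eps_{n,k}$, which is its value at very general points.

\begin{theorem}\label{THM:seshadri}
We have $\eps_{n,k}=k^{-1/n}$ in each of the following cases:
\begin{enumerate}
\item $k$ is an $n$-th power (classical, see Lemma~\ref{LEM:special});
\item $n=2$ and $k\geq10$ (conjectured by Nagata~\cite{Nag59}, proved by OpenAI, see~\cite{Eckl,Tev});
\item $n\geq3$ and $k\geq k_0(n)$, for some threshold $k_0(n)$ (OpenAI~\cite{OAI}).
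\end{enumerate}
For $n=2$ and the remaining values of $k$, the constant $\eps_{2,k}$ is attained by an irreducible curve with the degree and multiplicities listed in Table~\ref{TAB:plane} (Nagata~\cite{Nag60}).
\end{theorem}

Items (2) and (3) are taken from recent preprints. We use them only for the corresponding values of $k$ in Theorems~\ref{THM:plane} and~\ref{THM:higher}.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
$k$ & 2 & 3 & 5 & 6 & 7 & 8\\ \hline
degree & 1 & 1 & 2 & 2 & 3 & 6\\
multiplicities & $1^2$ & $1^2,0$ & $1^5$ & $1^5,0$ & $2,1^6$ & $3,2^7$\\
$\eps_{2,k}$ & $1/2$ & $1/2$ & $2/5$ & $2/5$ & $3/8$ & $6/17$\\
$\tau_k:=1/(k\eps_{2,k})$ & $1$ & $2/3$ & $1/2$ & $5/12$ & $8/21$ & $17/48$
\end{tabular}
\medskip
\caption{The planar cases with $\eps_{2,k}<1/\sqrt k$. Exponents denote repetition.}
\label{TAB:plane}
\end{table}

Let $L$ be a nef $\mathbb{Q}$-divisor on a smooth complex projective $n$-fold, with $L^n>0$. An irreducible subvariety $V$ of positive dimension is \emph{null} if $L^{\dim V}\cdot V=0$. Let $\Null(L)$ be the union of the null subvarieties.

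\begin{theorem}[Nakamaye~\cite{Nak}, see Sec.~10.3 of~\cite{Laz}]\label{THM:nakamaye}
The set $\Null(L)$ is Zariski closed, and its irreducible components are null. For ample $L'$ and small rational $\delta>0$, it is the stable base locus of $L-\delta L'$.
\end{theorem}

\section{The small-noise limit of the persistence module}\label{SEC:limit}

We compare the normalized Christoffel polynomial with a purely algebraic function.

\begin{definition}
For $x\in Q$, we set
\[
f_{d,\sigma}(x):=\frac{\log P_d^{\mu_\sigma}(x)}{2d\ls},\qquad
h_d(x):=\frac1d\max\big\{\ord_S(p): p\in\R[x]_d,\ p(x)\neq0\big\},\qquad h:=\sup_d h_d.
\]
\end{definition}

Thus $\Dgm(f_{d,\sigma})$ is the barcode of $\mathbb{CD}(\mu_\sigma,d)$ divided by $2d\ls$. The set $\{h_d\leq t\}$ is the \emph{base locus} in $Q$, that is, the common zero set, of the polynomials $p\in\R[x]_d$ with $\ord_S(p)>td$. Hence the sublevel sets of $h_d$ and of $h$ are intersections of $Q$ with real algebraic sets. Both functions take values in $[0,1]$, and depend only on the Zariski closure of $S$.

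\begin{theorem}\label{THM:main}
Under Assumption~\ref{ASSU:noise}, we have $h_d\leq h\leq h_d+n/d$ for all $d$, and
\[
\lim_{\sigma\to0}\ \sup_{d\geq1}\ d_B\big(\Dgm(f_{d,\sigma}),\ \Dgm(h_d)\big)=0.
\]
In particular, $\Dgm(f_{d,\sigma})\to\Dgm(h)$ as $\sigma\to0$ and $d\to\infty$, at arbitrary relative speeds.
\end{theorem}

The function $h_d$ is discontinuous unless it is constant, so it is in general not a uniform limit of the $f_{d,\sigma}$. Theorem~\ref{THM:main} is therefore not a direct consequence of stability. We first treat a fixed degree using semialgebraic geometry. We then show that a single degree controls all much larger ones.

\subsection{Fixed degree}
For small $\sigma$, the sublevel sets are comparable to thin tubes whose widths have different orders of magnitude. The following lemma, proved in Appendix~\ref{APP:technical}, shows that the ratios of these widths do not matter.

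\begin{lemma}\label{LEM:tube}
Let $q_1,\dots,q_r\in\R[x]$, and put $T(\eta):=\{x\in Q:|q_i(x)|\leq\eta_i\text{ for all }i\}$. There is an $\eta_*\in(0,1)$ such that the inclusion $T(0)\subseteq T(\eta)$ induces an isomorphism in homology for all $\eta\in(0,\eta_*]^r$.
\end{lemma}

Fix $d$. Let $I_m\subseteq\R[x]_d$ be the subspace of polynomials vanishing to order at least $m$ on $S$, so that $I_0\supseteq I_1\supseteq\dots\supseteq I_{d+1}=0$. Choose a basis $(q_i)$ of $\R[x]_d$ such that, with $m_i:=\ord_S(q_i)$, each $I_m$ is spanned by the $q_i$ with $m_i\geq m$. We may assume that $q_1=1$ and that $\|q_i\|_\infty\leq1$ for all $i$. Define
\[
g_\sigma(x):=\max_i\Big(m_i+\frac{\log|q_i(x)|}{\ls}\Big).
\]
Then $0\leq g_\sigma\leq d$ on $Q$, and $d\,h_d(x)=\max\{m_i:q_i(x)\neq0\}$.

\begin{proposition}\label{PROP:fixed}
For fixed $d$ and sufficiently small $\sigma$, we have
\[
\|f_{d,\sigma}-g_\sigma/d\|_\infty\leq \frac{C_d}{\ls}\qquad\text{and}\qquad d_B\big(\Dgm(f_{d,\sigma}),\Dgm(h_d)\big)\leq\frac{C_d}{\ls}.
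\]
\end{proposition}

\begin{proof}
We write $\asymp$ for equality up to factors $C_d$. Apply the equivalence of norms on $\R[u]_d$ to the polynomial $u\mapsto p(y+\sigma u)$, and integrate over $y$. As $\sigma<1$, this gives
\[
\|p\|_\sigma^2\asymp\sum_{|\alpha|\leq d}\sigma^{2|\alpha|}\int(\partial^\alpha p)^2d\mu\asymp\sum_{j=0}^d\sigma^{2j}N_j(p),\qquad N_j(p):=\sum_{|\alpha|\leq j}\int(\partial^\alpha p)^2d\mu.
\]
The quadratic form $N_j$ is positive semidefinite with kernel $I_{j+1}$. For $p=\sum_ic_iq_i$ we thus have $N_j(p)\asymp\sum_{m_i\leq j}c_i^2$, and so
\begin{equation}\label{EQ:diag}
\|p\|_\sigma^2\asymp\sum_i\sigma^{2m_i}c_i^2.
\end{equation}
By~\eqref{EQ:var}, it follows that $P_d^{\mu_\sigma}\asymp\sum_i\sigma^{-2m_i}q_i^2\asymp\sigma^{-2g_\sigma}$. This is the first bound.

For the second bound, consider the filtrations
\begin{align*}
B_s&:=\{d\,h_d\leq s\}=\{x\in Q: q_i(x)=0\text{ whenever }m_i>s\},\\
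G_s&:=\{g_\sigma\leq s\}=\{x\in Q:|q_i(x)|\leq\sigma^{m_i-s}\text{ whenever }m_i>s\}.
\end{align*}
Only finitely many families $\{q_i:m_i>s\}$ occur. Choose $\eta_*$ as in Lemma~\ref{LEM:tube} for all of them, and put $\delta:=\log\eta_*/\log\sigma$. Call $s$ \emph{good} if no $m_i$ lies in $(s,s+\delta)$. For good $s$, all the widths $\sigma^{m_i-s}$ are at most $\eta_*$, so $B_s\subseteq G_s$ induces an isomorphism in homology.

For small $\sigma$, the number $\delta$ is smaller than the gaps between distinct $m_i$. Each interval $[s,s+\delta]$ then contains a good point $s'$, namely $s$ itself or the next $m_i$. The composition
\[
H_*(G_s)\longrightarrow H_*(G_{s'})\cong H_*(B_{s'})\longrightarrow H_*(B_{s+\delta})
\]
is independent of $s'$ and commutes with the structure maps, because all squares of inclusions commute. Together with the maps induced by $B_s\subseteq G_{s+\delta}$, it forms a $\delta$-interleaving. Theorem~\ref{THM:stab} and the first bound finish the proof.
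\end{proof}

\subsection{Uniformity in the degree}
We have no control over the growth of the constants $C_d$. Instead, we reduce the degree by replacing a polynomial $p$ of degree $D$ with a polynomial that behaves like $|p|^{d/D}$.

\begin{lemma}\label{LEM:root}
Let $d,D\geq1$, let $p\in\R[x]_D$, and let $x\in Q$ with $p(x)\neq0$. There is a $q\in\R[x]_d$ with $q(x)=|p(x)|^{d/D}$ such that
\begin{equation}\label{EQ:root}
\max_{\Delta(y,\rho)}|q|\leq C\rho^{-n}\max_{\Delta(y,2\rho)}|p|^{d/D}\qquad(y\in Q,\ 0<\rho\leq1).
\end{equation}
The constant $C$ depends only on $n$.
\end{lemma}

The proof, in Appendix~\ref{APP:technical}, uses the Ohsawa-Takegoshi theorem in the manner of Demailly's approximation theorem~\cite{Dem}. The first inequality below is a pointwise form of a bound of Waldschmidt and Skoda, see~\cite{Wal}.

\begin{proposition}\label{PROP:degrees}
We have $h_D\leq h_d+n/d$ for all $d,D$. Moreover, for fixed $d$ and sufficiently small $\sigma$,
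\[
\sup_{D\geq d^2}\|f_{D,\sigma}-f_{d,\sigma}\|_\infty\leq\frac nd+\frac{C_d}{\ls}.
\]
\end{proposition}

\begin{proof}
Let $p$ attain the maximum in the definition of $h_D(x)$, and let $q$ be given by Lemma~\ref{LEM:root}. Taking $y\in S$ and $\rho\to0$ in~\eqref{EQ:root} shows that $\ord_S(q)\geq d\,h_D(x)-n$. As $q(x)\neq0$, the first claim follows.

Now let $D\geq d^2$. Choose $p\in\R[x]_D$ with $\|p\|_\sigma=1$ and $p(x)^2=P_D^{\mu_\sigma}(x)$, and let $q$ again be given by the lemma. Use~\eqref{EQ:root} with $\rho=\sigma$, and apply~\eqref{EQ:growth} to $u\mapsto p(y+\sigma u)$. By Jensen's inequality,
\begin{equation}\label{EQ:jensen}
\|q\|_\sigma^2\leq\int\max_{\Delta(y,\sigma)}|q|^2\,d\mu(y)\leq C^d\sigma^{-2n}\int\Big(\int p(y+\sigma u)^2d\nu(u)\Big)^{d/D}d\mu(y)\leq C^d\sigma^{-2n}.
\end{equation}
Hence $P_d^{\mu_\sigma}(x)\geq C^{-d}\sigma^{2n}P_D^{\mu_\sigma}(x)^{d/D}$. Taking logarithms gives $f_{D,\sigma}\leq f_{d,\sigma}+n/d+C/\ls$.

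For the lower bound, we use the basis $(q_i)$ of $\R[x]_d$. By Taylor's theorem, $|q_i|\leq C_d\sigma^{m_i}$ on $\supp(\mu_\sigma)$. With $r=\lfloor D/d\rfloor$, we thus have
\begin{equation}\label{EQ:powers}
\|q_i^r\|_\sigma\leq(C_d\sigma^{m_i})^r.
\end{equation}
Insert these polynomials in~\eqref{EQ:var}. Since $r/D\geq1/d-1/D$ and $0\leq g_\sigma\leq d$, we get
\[
f_{D,\sigma}\geq\frac rD\,g_\sigma-\frac{C_d}{\ls}\geq\frac{g_\sigma}d-\frac dD-\frac{C_d}{\ls}.
\]
We conclude using $d/D\leq1/d$ and Proposition~\ref{PROP:fixed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:main}]
The bounds on $h$ follow from the first claim of Proposition~\ref{PROP:degrees}. They imply $\|h_D-h_d\|_\infty\leq n/d$ for $D\geq d$. Fix $d$, and let $\sigma$ be small. For $D\geq d^2$, we pass from $f_{D,\sigma}$ to $f_{d,\sigma}$, then to $h_d$, and then to $h_D$. Theorem~\ref{THM:stab} and the two propositions give
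\[
d_B\big(\Dgm(f_{D,\sigma}),\Dgm(h_D)\big)\leq\frac{2n}d+\frac{C_d}{\ls}.
\]
For each of the finitely many $D<d^2$, the left-hand side tends to zero by Proposition~\ref{PROP:fixed}. So the upper limit as $\sigma\to0$ of the supremum over all $D$ is at most $2n/d$, and $d$ is arbitrary.
\end{proof}

\subsection{Samples, Gaussian noise and regularization}
The theorem extends to the variants considered in~\cite{RS}.

\begin{proposition}\label{PROP:variants}
\begin{enumerate}
\item Let $(Y_j,U_j)$ be independent copies of $(Y,U)$, and let $\hat\mu_\sigma$ be the empirical measure of the points $Y_j+\sigma U_j$, $j\leq N$. For each $d$, almost surely, all sufficiently large $N$ satisfy
\[
\sup_{0<\sigma<1}\|\log P_d^{\hat\mu_\sigma}-\log P_d^{\mu_\sigma}\|_\infty\leq\log2.
\]
\item Theorem~\ref{THM:main} holds if, in degree $d$, the noise $\sigma U$ is centered Gaussian with covariance $(\sigma^2/d)\,\mathrm{Id}$.
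\item Fix $\lambda>0$. If, in degree $d$, we add $\sigma^{2\lambda d}$ times Lebesgue measure on $Q$ to $\mu_\sigma$, then Theorem~\ref{THM:main} holds with $\min(h_d,\lambda)$ and $\min(h,\lambda)$ in place of $h_d$ and $h$.
\end{enumerate}
\end{proposition}

We give the proof in Appendix~\ref{APP:technical}. By (1), the number of samples needed to observe the limit does not grow as the noise decreases.

\section{Ghost bars of clusters}\label{SEC:ghosts}

In this section $n\geq2$, and $S=A$ consists of $k\geq2$ points, so that $\mu_\sigma$ is a mixture of $k$ clusters. We write $Z_t:=\{h\leq t\}$. Recall that a ghost bar is a bar of $\Dgm(h)$ born at a positive time. We say that $\Dgm(h)$ is \emph{standard} if it consists of one bar $[0,\infty)$ and $k-1$ bars $[0,k^{-1/n})$, all in $H_0$.

In the definition of $h$ we may allow complex polynomials, by passing to real or imaginary parts. Polynomials of degree at most $d$ vanishing to order $m$ on $A$ are the sections of $dH-mE$ on $X_A$.

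\begin{lemma}\label{LEM:window}
Let $\eps=\eps(A)$. Then $h=0$ on $A$, and $\eps\leq h\leq1/(k\eps^{n-1})$ on $Q\setminus A$. In particular, exactly $k$ bars are born at time $0$, and $\Dgm(h)$ is standard if $\eps=k^{-1/n}$.
\end{lemma}

\begin{proof}
A polynomial that is nonzero at a point of $A$ has $\ord_A=0$, so $h=0$ on $A$. For rational $0<t<\eps$, the class $L_t$ is ample, so a multiple of it has no base points. Thus $h\geq t$ outside $A$. If $dH-mE$ has a nonzero section, then $0\leq L_\eps^{n-1}\cdot(dH-mE)=d-mk\eps^{n-1}$, because $L_\eps$ is nef. This is the upper bound. If $\eps=k^{-1/n}$, the two bounds agree, and $Z_t$ jumps from $A$ to $Q$ at $t=\eps$.
\end{proof}

\subsection{Clusters in the plane}

\begin{theorem}\label{THM:plane}
Let $A\subseteq(-1,1)^2$ be a generic set of $k\geq2$ points.
\begin{enumerate}
\item If $k=4$ or $k\geq9$, then $\Dgm(h)$ is standard. If $k=2$, it consists of $[0,\infty)$ and $[0,1/2)$. In these cases there are no ghost bars.
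\item If $k=3,5,6,7,8$, then every ghost bar is equal to
\[
\big[\tfrac12,\tfrac23\big),\qquad\big[\tfrac25,\tfrac12\big),\qquad\big[\tfrac25,\tfrac5{12}\big),\qquad\big[\tfrac38,\tfrac8{21}\big),\qquad\big[\tfrac6{17},\tfrac{17}{48}\big),
\]
respectively. For each of these $k$, there is a nonempty open set of configurations whose generic members have a ghost bar in $H_1$.
\end{enumerate}
\end{theorem}

We first compute $h$ in the case $\eps:=\eps_{2,k}<1/\sqrt k$, by a classical symmetrization of curves (see~\cite{Nag60,HR}). In this case, the infimum defining $\eps$ is attained by an irreducible curve $\gamma$~\cite[Lemma~2.1.2]{HR}. Each permutation of $A$ is induced by an automorphism of $\CC$. Choose one for each permutation, and let $\Gamma$ be the sum of the $k!$ resulting images of $\gamma$.

\begin{proposition}\label{PROP:threevalues}
In this situation, $h=\eps$ on $(\Gamma\cap Q)\setminus A$, and $h=1/(k\eps)$ on $Q\setminus\Gamma$. Consequently, for generic $A$ in the plane, $\Dgm(h)$ is standard if and only if $\eps_{2,k}=1/\sqrt k$.
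\end{proposition}

\begin{proof}
Put $M=\sum_i\mult_{a_i}\gamma$, so that $\deg\gamma=\eps M$. Suppose that $p\in\R[x]_d$ is nonzero at a point of $\Gamma$. B\'ezout's theorem, applied to a component through that point, gives $M\,\ord_A(p)\leq d\eps M$. So $h\leq\eps$ on $\Gamma\cap Q$. The equation of $\Gamma$ has degree $k!\,\eps M$, and order $(k-1)!\,M$ at each point of $A$. So $h\geq1/(k\eps)$ outside $\Gamma$. Lemma~\ref{LEM:window} gives the reverse inequalities. Since $\eps<1/\sqrt k<1/(k\eps)$, no bar ends at $1/\sqrt k$, and $\Dgm(h)$ is not standard. The converse is part of Lemma~\ref{LEM:window}.
\end{proof}

The use of Nagata's conjecture in Theorem~\ref{THM:plane} is therefore unavoidable: for $k\geq10$, part~(1) is equivalent to its form $\eps_{2,k}=1/\sqrt k$.

\begin{proof}[Proof of Theorem~\ref{THM:plane}]
For $k=4$ and $k\geq9$, combine Theorem~\ref{THM:seshadri} and Lemma~\ref{LEM:window}. For the other $k$, take $\gamma$ from Table~\ref{TAB:plane}. By Proposition~\ref{PROP:threevalues}, the filtration is $A\subseteq\Gamma\cap Q\subseteq Q$, with steps at $\eps_{2,k}$ and $\tau_k$. The set $\Gamma\cap Q$ is a finite graph. There is one ghost bar $[\eps_{2,k},\tau_k)$ for each independent cycle of this graph, and one for each of its components that misses $A$. There are no others.

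For $k=2$ the graph is a segment, and for $k=3$ it contains a triangle. For $k=5,6,7,8$, it suffices to find an open set of configurations for which $\gamma\cap Q$ contains a cycle. The multiplicities impose $5,5,9,27$ linear conditions on $6,6,10,28$ coefficients. So if the solution is unique up to scaling at a real configuration $A_0$, then it is unique, real and continuous near $A_0$. We may shrink $A_0$ to bring any bounded part of its curve into the interior of $Q$.

\emph{The cases $k=5,6$.} Take $A_0$ on a circle. The nearby conics are ellipses.

\emph{The case $k=7$.} Take the node of the cubic $y^2=x^2(x+1)$ and six more of its real points. The solution is unique by B\'ezout's theorem, as $4+6>9$. In coordinates centered at its node, a nearby solution is $F_2+F_3$, with forms $F_2\approx y^2-x^2$ and $F_3\approx-x^3$. The map $s\mapsto-\frac{F_2(1,s)}{F_3(1,s)}(1,s)$, taken between the two roots of $F_2(1,s)$, traces a simple closed curve on it.

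\emph{The case $k=8$.} For small $\delta>0$, consider the three ellipses given by
\[
F_1=x(x-1)+\delta\rho,\qquad F_2=y(y-1)+\delta\rho,\qquad F_3=(x+y)(x+y-3)+\delta\rho,\qquad\rho=x^2+y^2.
\]
Each pair meets transversally at the origin and at three more real points, and these nine points are distinct. Indeed, this holds for $\delta=0$, where the points are
\[
(1,0),(0,1),(1,1);\qquad(0,3),(1,-1),(1,2);\qquad(3,0),(-1,1),(2,1).
\]
Let $a_1$ be the origin. As $a_2,\dots,a_8$, take the three other points of $F_1=F_3=0$, two of $F_1=F_2=0$, and two of $F_2=F_3=0$. Consider a sextic with multiplicities at least $3,2^7$. These sum to at least $13>12$ along each of the first and third ellipses, so the sextic is divisible by $F_1F_3$. The residual conic contains five points of the second ellipse. Thus $F_1F_2F_3$ is the unique solution. After shrinking, it is positive on $\partial Q$ and negative somewhere in $Q$. The same holds for nearby solutions. Their zero sets in $Q$ therefore separate the plane, and so contain a cycle.
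\end{proof}

\subsection{Clusters in higher dimension}

\begin{theorem}\label{THM:higher}
Let $A\subseteq(-1,1)^n$ be a generic set of $k$ points, with $n\geq2$.
\begin{enumerate}
\item If $3\leq k<2^n$, then $\Dgm(h)$ has at least $\binom{k-1}2$ ghost bars of positive length in $H_1$, born at time $1/2$.
\item If $k$ is an $n$-th power, or is sufficiently large in terms of $n$, then $\Dgm(h)$ is standard.
\end{enumerate}
\end{theorem}

The lines through pairs of points of $A$ enter the filtration at time $1/2$. The difficulty is to show that no larger variety enters along with them and fills their cycles. Let $\ell_{ij}\subseteq X_A$ be the strict transform of the line through $a_i$ and $a_j$. We prove the following in Appendix~\ref{APP:technical}.

\begin{lemma}\label{LEM:lines}
Let $A$ be generic, with $2\leq k<2^n$. Then $\eps(A)=1/2$, and each $\ell_{ij}$ is an irreducible component of $\Null(L_{1/2})$.
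\end{lemma}

\begin{proof}[Proof of Theorem~\ref{THM:higher}]
Part (2) follows from Theorem~\ref{THM:seshadri} and Lemma~\ref{LEM:window}. For (1), Lemmas~\ref{LEM:window} and~\ref{LEM:lines} give $Z_t=A$ for $0\leq t<1/2$. A polynomial with $\ord_A(p)>\frac12\deg p$ vanishes on every line through two points of $A$. So $Z_{1/2}$ contains all segments $[a_i,a_j]$.

We have $L_{1/2}^n=1-k/2^n>0$, and $L_{1/4}$ is ample. For small rational $\delta>0$, the class $L_{1/2}-\delta L_{1/4}$ is a positive multiple of $L_{t_1}$ for some $t_1>1/2$. By Theorem~\ref{THM:nakamaye}, we have $h\geq t_1$ outside the union of $A$ and the image of $\Null(L_{1/2})$.

Fix $t\in[1/2,t_1)$. By Lemma~\ref{LEM:lines}, the other components of the null locus meet $\ell_{ij}$ in finitely many points. Hence each open segment $(a_i,a_j)$ contains a point $x_{ij}$ near which $Z_t$ coincides with that segment. Map the complete graph $K_k$ to $Z_t$ along the segments. The composition
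\[
H_1(K_k)\longrightarrow H_1(Z_t)\longrightarrow\bigoplus_{i<j}H_1\big(Z_t,\ Z_t\setminus\{x_{ij}\}\big)
\]
sends a cycle to the list of its edge coefficients, so it is injective. Therefore $H_1(Z_{1/2})\to H_1(Z_t)$ has rank at least $\dim H_1(K_k)=\binom{k-1}2$.
\end{proof}

\section{Examples}\label{SEC:examples}

By Proposition~\ref{PROP:fixed}, the barcode of $\mathbb{CD}(\mu_\sigma,d)$ is $2\ls$ times that of the integer-valued function $d\,h_d$, up to an error that stays bounded as $\sigma\to0$. We compute this function in a few cases.

\subsection*{Clusters on a line}
If $n=1$ and $|A|=k$, then $d\,h_d=\lfloor d/k\rfloor$ outside $A$. For every $d\geq k$ we obtain exactly $k$ long bars, in agreement with the univariate experiment of~\cite{RS}.

\subsection*{Five clusters}
Let $A$ be any five points on a smooth conic $\gamma$ in the plane. We claim that
\[
d\,h_d=\lfloor2d/5\rfloor\quad\text{on }\gamma\setminus A,\qquad d\,h_d=\lfloor d/2\rfloor\quad\text{outside }\gamma.
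\]
The upper bounds follow from B\'ezout's theorem, applied to $\gamma$ and to a general conic through four of the points. Powers of the equation of $\gamma$ attain the second bound. For the first, note that the lines $a_ia_j$ meet $\gamma$ only in $A$. Three such lines cover $A$, and the five sides of a pentagon cover it twice. Their products give order $m$ in degree $\lceil5m/2\rceil$, which proves the claim.

If $\gamma$ is an ellipse inside $Q$, then $\mathbb{CD}(\mu_\sigma,d)$ thus has a bar in $H_1$ of length
\[
2\big(\lfloor d/2\rfloor-\lfloor2d/5\rfloor\big)\ls+O_d(1)
\]
for every $d\notin\{1,3,5\}$. By the uniformity in Theorem~\ref{THM:main}, we may also fix one small $\sigma$ and let $d$ grow. The length of this bar then grows linearly in $d$, and its ratio to the lengths of the four finite cluster bars stays close to $1/4$.

Now let the clusters be equal discs centered on a short arc of the ellipse. All triangles spanned by $A$ are obtuse, so the distance to $A$ has no local maximum in $\R^2$. Hence no offset of the discs has a hole, and the \v{C}ech filtration has no loops. If instead $A$ lies on one branch of a hyperbola whose other branch meets $Q$, we obtain a ghost in $H_0$: a long-lived component containing no data.

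\subsection*{The cube skeleton}
Let $S$ be the $1$-skeleton of $[-c,c]^3$ with $0<c<1$, and put $u_i=x_i^2-c^2$. Every polynomial has a unique expansion $p=\sum_\beta r_\beta u^\beta$, with each $r_\beta$ of degree at most one in each variable, and $\deg p=\max_\beta(\deg r_\beta+2|\beta|)$. Along the four lines $u_1=u_2=0$, the functions $u_1,u_2,x_3$ are local coordinates. A nonzero polynomial of degree at most one in each of $x_1,x_2$ cannot vanish on all four lines. The same holds in the other two directions. It follows that $\ord_S(p)\geq m$ if and only if $\beta_i+\beta_j\geq m$ whenever $i\neq j$ and $r_\beta\neq0$. Minimizing $|\beta|$ subject to $u^\beta(x)\neq0$, we find
\[
d\,h_d(x)=\begin{cases}0&\text{if at least two of the }u_i(x)\text{ vanish},\\
\lfloor d/4\rfloor&\text{if exactly one vanishes},\\
\big\lfloor\frac23\lfloor d/2\rfloor\big\rfloor&\text{if none vanishes}.\end{cases}
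\]
Nearest-point projection to the cube deformation retracts the twelve lines onto $S$, and the six planes onto the boundary of the cube. So $\Dgm(h)$ has one infinite bar, five bars $[0,\frac14)$ in $H_1$, and one bar $[\frac14,\frac13)$ in $H_2$. These are the significant features listed in~\cite{RS}. The dependence on $d$ is not monotone. As $\sigma\to0$, the bar in $H_2$ becomes arbitrarily long for $d=6$ and $d=10$, while all bars in $H_2$ have bounded length for $d=8$.

\subsection*{Ghosts of prescribed shape}
Let $V\subseteq\R^n$ be the zero set of some polynomials of degree at most $e$, and let $W\subseteq V\cap(-1,1)^n$ be Zariski dense in $V$. For instance, $V$ could be an algebraic torus in $\R^3$, and $W$ an arbitrarily small patch on it. Given $j>ne$, choose $A\subseteq W$ with $|A|\leq\binom{n+j}{n}$ such that every polynomial in $\R[x]_j$ vanishing on $A$ vanishes on $V$. For $S=A$, we have $h_j=0$ on $V$, so $h\leq n/j$ on $V$ by Theorem~\ref{THM:main}. The equations of $V$ give $h\geq1/e$ outside $V$. Hence
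\[
Z_t=V\cap Q\qquad(n/j\leq t<1/e).
\]
Clusters in the patch thus produce the entire homology of $V\cap Q$. If this set is connected, all finite bars of the clusters end by time $n/j$, which can be made arbitrarily small compared to $1/e$.

\section{Discussion}

For data with little noise, the long bars of the Christoffel-Darboux module are determined by orders of vanishing along the Zariski closure of the support. The weights of the clusters and the shape of the noise affect only lower-order terms. The resulting ghost bars are not removed by raising the degree or by taking more samples.

\subsection*{Regularization}
Regularizing the moment matrix is suggested in~\cite{RS} as a way to improve stability. It also removes ghosts. By Proposition~\ref{PROP:variants}(3) and Lemma~\ref{LEM:window}, any exponent $0<\lambda\leq\eps(A)$ gives a limit with one infinite bar and $k-1$ bars $[0,\lambda)$. The choice $\lambda=1/k$ works for every configuration, because products of $k$ affine functions show that $h\geq1/k$ outside $A$.

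\subsection*{Remaining questions}
For $n\geq3$, we have not decided which $k$ between $2^n$ and $k_0(n)$ admit ghosts, apart from the $n$-th powers. Our error bound is $O(1/\ls)$ in each fixed degree, but the proof gives no explicit rate that is uniform in $d$. In particular, we do not know how small the noise must be for the short ghost bars of seven or eight clusters to become visible.

\appendix
\section{Proofs of technical statements}\label{APP:technical}

\begin{proof}[Proof of Lemma~\ref{LEM:tube}]
By Hardt's triviality theorem~\cite[Thm.~9.3.2]{BCR}, the set $(0,1]^r$ has a finite semialgebraic partition such that the homeomorphism type of the pair $(T(\eta),T(0))$ is constant on each piece. So the set $\Sigma$ of those $\eta$ with $H_*(T(\eta),T(0))\neq0$ is semialgebraic. We must show that $0$ is not in its closure.

Suppose that it is. The curve selection lemma~\cite[Thm.~2.5.5]{BCR} gives a continuous semialgebraic path $\eta(u)$ with $\eta(0)=0$ and $\eta(u)\in\Sigma$ for $u>0$. Each coordinate $\eta_i(u)$ is positive for $u>0$. Being semialgebraic, it is thus strictly increasing on some interval $[0,u_0]$. Extend it from there to a semialgebraic homeomorphism of $[0,\infty)$, and set
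\[
\phi(x):=\max_i\eta_i^{-1}\big(|q_i(x)|\big)\qquad(x\in Q).
\]
This function is continuous and semialgebraic, and $\{\phi\leq u\}=T(\eta(u))$ for $0\leq u\leq u_0$. By the triangulation theorem for functions~\cite[Ch.~4]{Cos}, there is a finite triangulation of $Q$ in which $\phi$ is affine on each simplex. If $u>0$ is below all positive values of $\phi$ at vertices, then $\{\phi\leq u\}$ deformation retracts onto $\{\phi=0\}$. This contradicts $\eta(u)\in\Sigma$.
\end{proof}

\begin{theorem}[Ohsawa, Takegoshi~\cite{OT}]\label{THM:OT}
Let $B\subseteq\CC^{n+1}$ be an open ball, let $\Lambda$ be a complex line through its center, and let $\varphi$ be plurisubharmonic on $B$. Every holomorphic function $F_0$ on $B\cap\Lambda$ for which the right-hand side below is finite has a holomorphic extension $F$ to $B$ with
\[
\int_B|F|^2e^{-\varphi}\leq C\int_{B\cap\Lambda}|F_0|^2e^{-\varphi}.
\]
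The constant $C$ depends only on $n$ and on the radius of $B$.
\end{theorem}

The theorem is stated in~\cite{OT} for hyperplanes, and this form follows by applying it $n$ times.

\begin{proof}[Proof of Lemma~\ref{LEM:root}]
Let $\tilde p(z_0,z)=z_0^Dp(z/z_0)$, and put $\varphi=\frac{2d}D\log|\tilde p|$. Let $B$ be the ball of radius $\sqrt{1+9n}$ about the origin. On the line $\Lambda=\CC\cdot(1,x)$, define $F_0(\zeta,\zeta x)=|p(x)|^{d/D}\zeta^d$. Then $|F_0|^2e^{-\varphi}=1$ on $\Lambda\setminus\{0\}$. Theorem~\ref{THM:OT} gives an extension $F$ with $\int_B|F|^2e^{-\varphi}\leq C$. Its homogeneous part of degree $d$ is
\[
\tilde q(w)=\frac1{2\pi}\int_0^{2\pi}e^{-id\theta}F(e^{i\theta}w)\,d\theta.
\]
This polynomial also extends $F_0$. It satisfies the same integral bound, as $B$ and $\varphi$ are invariant under $w\mapsto e^{i\theta}w$.

Put $q(z)=\tilde q(1,z)$, so that $q(x)=|p(x)|^{d/D}$. The function $|\tilde q|^2e^{-\varphi}$ is homogeneous of degree zero. Substitute $w=(\zeta,\zeta z)$ with $|\zeta|<1$ and $z\in\Delta(0,3)$. The Jacobian is $|\zeta|^{2n}$, and we obtain
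\[
\int_{\Delta(0,3)}|q|^2\,|p|^{-2d/D}\leq C.
\]
Since $p$ and $x$ are real, replacing $q(z)$ by $\frac12\big(q(z)+\overline{q(\bar z)}\big)$ preserves this bound and the value at $x$. So we may take $q$ to be real. Finally, for $z\in\Delta(y,\rho)$ we have $\Delta(z,\rho)\subseteq\Delta(y,2\rho)\subseteq\Delta(0,3)$. The mean value inequality gives
\[
|q(z)|^2\leq(\pi\rho^2)^{-n}\int_{\Delta(z,\rho)}|q|^2\leq C\rho^{-2n}\max_{\Delta(y,2\rho)}|p|^{2d/D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PROP:variants}]
(1) The polynomials of degree at most $d$ in $(y,u)$ span a finite-dimensional subspace of $L^2(\mu\otimes\nu)$. It contains $p(y+\sigma u)$ for all $p\in\R[x]_d$ and all $\sigma$. By the law of large numbers, the empirical Gram matrix of an orthonormal basis of this subspace eventually has its spectrum in $[1/2,2]$. The claim follows from~\eqref{EQ:var}.

(2) Let $\nu$ be uniform on $Q$, and let $\nu_d$ be the centered Gaussian measure with covariance $\mathrm{Id}/d$. Comparing densities gives $\nu_d\geq C^{-d}\nu$. In the other direction, $(1+|u|)^{2d}\leq e^{4d+d|u|^2/4}$ and $\int e^{d|u|^2/4}d\nu_d=2^{n/2}$. By~\eqref{EQ:growth}, we get $\int p^2d\nu_d\leq C^d\int p^2d\nu$ for $p\in\R[x]_d$. So replacing $\nu$ by $\nu_d$ changes $\|p\|_\sigma^2$ by a factor of at most $C^d$. It changes $f_{d,\sigma}$ by at most $C/\ls$, uniformly in $d$.

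(3) Let $\|\cdot\|_\sigma$ now denote the regularized norm in the relevant degree, and replace each $m_i$ by $m_i':=\min(m_i,\lambda d)$. The added term is comparable to $\sigma^{2\lambda d}\sum_ic_i^2$, so~\eqref{EQ:diag} holds with $m'_i$. Also $\max\{m_i':q_i(x)\neq0\}=d\min(h_d(x),\lambda)$. The proof of Proposition~\ref{PROP:fixed} thus applies unchanged.

It remains to check~\eqref{EQ:jensen} and~\eqref{EQ:powers}. If $p\in\R[x]_D$ has regularized norm one, then $\int_Qp^2\leq\sigma^{-2\lambda D}$. Use~\eqref{EQ:growth} for the uniform measure on $Q$, and~\eqref{EQ:root} with $y=0$ and $\rho=1$. This gives $\|q\|_\infty\leq C^d\sigma^{-\lambda d}$, so the added term in $\|q\|_\sigma^2$ is at most $C^d$, and the final bound of~\eqref{EQ:jensen} persists. In~\eqref{EQ:powers}, the added term in $\|q_i^r\|_\sigma^2$ is at most $2^n\sigma^{2\lambda D}\leq2^n\sigma^{2rm_i'}$. So~\eqref{EQ:powers} holds with $m'_i$, and the rest of the proof is the same.
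\end{proof}

The proof of Lemma~\ref{LEM:lines} uses a standard specialization argument, cf.~\cite[Prop.~1.4.14]{Laz}.

\begin{lemma}\label{LEM:special}
Let $A$ be generic, and let $A_0$ be any $k$ distinct points of $\CC^n$. For each irreducible $V\subseteq X_A$ of dimension $j\geq1$, there is an effective $j$-cycle $V_0$ on $X_{A_0}$ with $L_t^j\cdot V_0=L_t^j\cdot V$ for all $t$. If $V$ contains $\ell_{12}$, we may take the support of $V_0$ to contain $\ell_{12}$. In particular, $\eps(A)\geq\eps(A_0)$, and $\eps_{n,r^n}=1/r$.
\end{lemma}

\begin{proof}
Let $T$ be the line in $\CC^{nk}$ through $A$ and $A_0$, without the finitely many configurations in which two points coincide. All but countably many points of $T$ are generic, and each of their blow-ups contains a conjugate of $V$. The relative Chow variety of the family of blow-ups has countably many components. Each is proper over $T$, and intersection numbers are constant on it. The condition that a cycle contains $\ell_{12}$ is closed. So one component, or its closed subset given by this condition, contains conjugates of $V$ over infinitely many points of $T$. It then maps onto $T$, and we take $V_0$ in its fiber over $A_0$.

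The case $j=1$ gives $\eps(A)\geq\eps(A_0)$. If $A_0$ is a grid of $r^n$ points, then $rH-E$ has no base points on $X_{A_0}$. Hence $1/r\leq\eps_{n,r^n}\leq(r^n)^{-1/n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LEM:lines}]
We first construct a special configuration. The quadrics containing a line $\ell\subseteq\PP^n$ define an embedding of $\PP^n\setminus\ell$, and they generate the ideal sheaf of $\ell$. By Bertini's theorem, $n-1$ general ones meet in a generically reduced curve $\ell\cup R$, with $R$ irreducible. One further general quadric cuts this curve transversally in $2^n$ points:
\[
b_1,b_2\in\ell\setminus R,\qquad b_3,\dots,b_{2^n}\in R\setminus\ell.
\]
We may assume that they lie in $\CC^n$. Put $A_0=\{b_1,\dots,b_k\}$.

On the blow-up at all $2^n$ points, the $n$ quadrics define a morphism $\pi$ to $\PP^{n-1}$. Every exceptional divisor $E_i$ is a section of $\pi$. One fiber, say over $o$, is the strict transform of $\ell\cup R$. For an irreducible $W\subseteq\PP^n$ of dimension $j\geq1$, with strict transform $\widetilde W$, we have
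\begin{equation}\label{EQ:null}
2^j\deg W-\sum_{i\leq k}\mult_{b_i}W=\big(\pi^*\mathcal O(1)\big)^j\cdot\widetilde W+\sum_{i>k}\mult_{b_i}W\ \geq\ 0.
\end{equation}
The left-hand side is the intersection number of $(2L_{1/2})^j$ with the strict transform of $W$ in $X_{A_0}$. Taking $j=1$ shows that $\eps(A_0)\geq1/2$.

We claim that if $W\supseteq\ell$ and~\eqref{EQ:null} is zero, then $W=\ell$. Both terms on the right vanish. Since $k<2^n$, we get $b_{2^n}\notin W$, and so $R\not\subseteq W$. We also get $\dim\pi(\widetilde W)<j$, so every component of every nonempty fiber of $\pi|_{\widetilde W}$ has positive dimension. Its fiber over $o$ is therefore exactly the strict transform of $\ell$, which misses $E_i$ for all $i\geq3$. As $\pi$ is proper, the fibers of $\pi|_{\widetilde W}$ over a Zariski neighborhood of $o$ miss these divisors too. An irreducible curve in such a fiber is the strict transform of a curve $\gamma\subseteq\PP^n$ with
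\[
\mult_{b_1}\gamma+\mult_{b_2}\gamma=2\deg\gamma.
\]
By B\'ezout's theorem, $\gamma$ lies in every hyperplane through $b_1$ and $b_2$, so $\gamma=\ell$. Thus a dense open subset of $W$ lies in $\ell$, and the claim follows.

Now let $A$ be generic. Lemma~\ref{LEM:special} gives $\eps(A)\geq1/2$, and equality holds since $L_{1/2}\cdot\ell_{12}=0$. Let $V$ be a component of $\Null(L_{1/2})$ containing $\ell_{12}$. It is null by Theorem~\ref{THM:nakamaye}. Specialize it to a cycle $V_0$ on $X_{A_0}$. As $L_{1/2}$ is nef on $X_{A_0}$, every component of $V_0$ is null. One of them contains $\ell_{12}$, so it is the strict transform of some $W\supseteq\ell$. By the claim it is a curve. Hence $\dim V=1$ and $V=\ell_{12}$. Relabeling the points gives the same for every $\ell_{ij}$.
\end{proof}

\end{document}
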